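\documentclass[12pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\imb}{|\bar{X}_T - \bar{X}_C|}

\title{A Short Proof of the Imbalance Rate for Binary Matching Followed by Greedy Pair Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the hybrid experimental design of Krieger, Azriel and Kapelner, which matches $2n$ subjects in pairs and then greedily switches pairs of pairs, has imbalance $O_p(n^{-4})$ for one uniformly distributed covariate. The original derivation rests on an earlier general theorem about greedy switching. We replace that theorem by three conditions on the starting configuration. A deterministic argument shows that they force the rate, and Chebyshev's inequality and a union bound show that they hold with high probability. The same argument shows that the design makes $O_p(\sqrt{n})$ switches. It also yields the rate $O_p(n^{-4})$ for a normally distributed covariate, a case the original paper examined only by simulation.
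\end{abstract}

\section{Introduction}\label{sec:intro}

Our setting is an experiment in which $2n$ subjects, each with one covariate measured beforehand, are split equally between treatment and control. The \emph{imbalance} of an assignment is $\imb$, the distance between the covariate averages in the two arms. \citet{KAK20}, henceforth KAK20, proposed matching the subjects in pairs (M) and then running greedy pair switching (G) on the within-pair differences. Their main theoretical result is that this design, called MG, has imbalance $O_p(n^{-4})$ when the covariate is uniformly distributed.

Our contribution is an elementary proof of this result that assumes nothing about the performance of G. After rescaling, the problem concerns a signed sum $D$ of $n$ independent exponential values. It starts at order $\sqrt{n}$, and we must show that greedy switching brings it to order $n^{-2}$. There are about $n^2/4$ possible switches, so this is the resolution one expects. The obstacle is that only a bounded number of switches are that fine, and the algorithm, whose path depends on all the data, might disturb them before they are needed.

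We show that, for deterministic reasons, it cannot disturb them all. Table~\ref{tab:stages} illustrates the argument. Every probability estimate then concerns the starting configuration alone, and the distribution of $D$ during the run never enters.

\begin{table}[h]
\centering
\begin{tabular}{clll}
Stage & Brings $|D|$ down to & Switches & Why the finer switches survive \\ \hline
1 & $2$ & $O_p(\sqrt{n})$ & only the last can use a value in $[1,4)$ \\
2 & $n^{-7/4}$ & one & it uses only two values \\
3 & order $n^{-2}$ & $O(\log n)$ & no three values are this close together
\end{tabular}
\caption{The three stages of a greedy run, as established in Lemma~\ref{lem:det}.}
\label{tab:stages}
\end{table}

\section{Methodology}\label{sec:methodology}

\subsection{Setup and Assumptions}\label{subsec:setup}

The covariates $X_1, \ldots, X_{2n}$ are iid, with order statistics $X_{(1)} < \cdots < X_{(2n)}$. Optimal matching on the line pairs consecutive order statistics, so the within-pair differences are $\Delta_i := X_{(2i)} - X_{(2i-1)}$ for $i = 1, \ldots, n$. We give pair $i$ the \emph{sign} $s_i = +1$ if its larger member is treated and $s_i = -1$ if its smaller member is treated. Then
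\begin{equation}\label{eq:imbalance}
\bar{X}_T - \bar{X}_C = \frac{1}{n} \sum_{i=1}^n s_i \Delta_i .
\end{equation}
With one covariate, minimizing the Mahalanobis distance between the arms is the same as minimizing $\imb$.

The initial signs are independent of the covariates. They may be iid fair signs, as in M, or (for even $n$) uniform subject to $\sum_i s_i = 0$, as at the start of G. Our results cover both choices. Under either, the proportion of each sign tends to $1/2$ in probability, and $\expe[s_i s_j] \leq 0$ for $i \neq j$. As the $\Delta_i$'s are nonnegative, the initial signs therefore satisfy
\begin{equation}\label{eq:start}
\expe\Big[ \Big( \sum_i s_i \Delta_i \Big)^2 \,\Big|\, X_1, \ldots, X_{2n} \Big] \leq \sum_i \Delta_i^2 .
\end{equation}

\subsection{Previous Literature}

MG joins two lines of work. The first is matching before randomization, studied by \citet{Greevy2004}. Pairing sorted numbers and then partitioning their differences is also an ingredient of the differencing method of \citet{KK1982} for number partitioning.

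The second is the design G of \citet{KAK19}, henceforth KAK19. Their Theorem 1 gives imbalance $O_p(n^{-(1+2/p)})$ for $p$ covariates, and they show that $O_p(\sqrt{n})$ switches are made. The central step is to find, among iid continuous covariates, a switch that produces the required reduction in imbalance. (We rely here on the account of that proof in KAK20, Section 2.4, and have not compared it with ours line by line.) KAK20 observe that uniform spacings are iid exponentials divided by a common sum, and obtain their rate by citing Theorem 1 of KAK19 for these exponentials. We know of no other proof. They also point out that normal covariates are harder, since the differences are then not identically distributed.

We keep the reduction to exponentials from KAK20. The general picture, $O_p(\sqrt{n})$ switches together with a search for a pair that cancels what remains, is from KAK19. What we add is the deterministic argument of Lemma~\ref{lem:det}, which reduces the probabilistic work to the one-dimensional estimates of Lemma~\ref{lem:prob}.

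\subsection{The Algorithm}

We describe greedy switching for arbitrary real \emph{values} $z_1, \ldots, z_n$ with signs $s_1, \ldots, s_n$. Put
\[
D := \frac{1}{2} \sum_{i=1}^n s_i z_i .
\]
A \emph{switch} reverses the signs of an index $i$ with $s_i = +1$ and an index $j$ with $s_j = -1$, which changes $D$ to $D - (z_i - z_j)$. The algorithm repeatedly makes a switch that minimizes the new $|D|$, with ties broken by any rule, and stops when no switch strictly lowers $|D|$. We write $D_0$ and $D_\infty$ for the initial and final sums. MG is the case $z_i = \Delta_i$. Multiplying all values by one positive number does not affect which switches are best.

A \emph{couple} is an ordered pair of indices $(i,j)$ whose \emph{initial} signs are $(+1,-1)$, and its \emph{gap} is $g = z_i - z_j$. An index is \emph{fresh} if it has not yet been in a switch, and \emph{inner} if its value lies in $[1,4)$. A couple is fresh, or inner, if both its indices are. A fresh couple is an available switch. Hence, if some fresh couple has $|D - g| < |D|$, the algorithm continues and its next sum $D'$ satisfies
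\begin{equation}\label{eq:greedy}
|D'| \leq |D - g| .
\end{equation}

\subsection{Theoretical Investigation of MG}\label{sec:theory}

\subsubsection{Imbalance}

\begin{theorem}\label{thm:main}
If the covariates are iid $\mathrm{U}(0,1)$, then MG has imbalance $O_p(n^{-4})$. More precisely, there is a constant $c > 0$ such that for every $t > 0$,
\[
\limsup_{n \to \infty} \prob\big( \imb \geq 2t\, n^{-4} \big) \leq \frac{10}{e^{ct} - 1} .
\]
\end{theorem}

We begin with the deterministic part. The five intervals $[0,1), [1,2), \ldots, [4,5)$ are called \emph{cells}. Given five disjoint sets of indices, called \emph{pools}, and numbers $r, \eta > 0$ and $0 < \delta \leq 2$, consider these conditions on the starting configuration.

\begin{enumerate}
\item[(A)] Each pool has at least $r$ values of each initial sign in each cell.
\item[(B)] There are no distinct indices $i, j, k$, with $i$ and $j$ in the same pool, such that $z_i$ and $z_j$ are both within $2\eta$ of $z_k$.
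\item[(C)] Whenever $\delta \leq |x| \leq 2$, each pool contains an inner couple whose gap satisfies $|g| \leq |x|$ and $|x - g| < \min\{|x|/2, \eta\}$.
\end{enumerate}

\begin{lemma}\label{lem:det}
If (A)--(C) hold and $|D_0| \leq r$, then the algorithm reaches $|D| < \delta$ within $|D_0| + \log_2(4/\delta)$ switches. In particular, $|D_\infty| < \delta$.
\end{lemma}

\begin{proof}
We follow the run for as long as $|D| \geq \delta$.

\emph{Stage 1: the switches made while $|D| > 2$.} Suppose that $k \geq 0$ switches have been made, each lowering $|D|$ by more than $1$, and that $|D| > 2$. Then $k < |D_0| \leq r$. A switch uses up at most one fresh index of each sign, so by (A) every cell still holds fresh indices of both signs. The cells $[0,1)$ and $[2,3)$ thus supply a fresh couple whose gap has the sign of $D$ and satisfies $1 < |g| < 3$. By \eqref{eq:greedy}, the next switch also lowers $|D|$ by more than $1$. Hence $|D| \leq 2$ after at most $|D_0|$ switches.

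Suppose one of these switches uses an inner index $i$ and results in $D'$. Each of the two cells adjacent to the cell of $z_i$ holds a fresh index with the current sign of $i$. Using either in place of $i$ would shift $D'$ by a nonzero amount of size less than $2$, and the two shifts have opposite directions. If $|D'| > 2$, one of them would beat the greedy choice. So $|D'| \leq 2$, and this switch is the last of the stage. Stage 1 therefore uses at most two inner indices.

\emph{Stage 2: the next switch.} Some pool still has all its inner indices fresh. By (C) with $x = D$ and by \eqref{eq:greedy}, the next switch gives $|D'| < \min\{|D|/2, \eta\}$. At most four inner indices have now been used, so one of the five pools still has all its inner indices fresh. Fix such a pool.

\emph{Stage 3: the remaining switches.} We show that the following property, which holds after Stage 2, persists:
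\begin{equation}\label{eq:invariant}
|D| < \eta, \text{ and every inner couple of the pool with } |g| \leq |D| \text{ is fresh.}
\end{equation}
Under \eqref{eq:invariant}, the couple given by (C) for $x = D$ is fresh, so the next switch gives $|D'| < |D|/2$. The two values it switches differ by $|D - D'|$, which lies strictly between $|D|/2$ and $3|D|/2$. Now take an inner couple $(i,j)$ of the pool with $|g| \leq |D'|$. It was fresh before this switch, and it is not the pair switched, because $|g| < |D|/2$. If just one of $i, j$ were switched, with partner $k$, then $z_i$ and $z_j$ would both be within $2|D| < 2\eta$ of $z_k$, contrary to (B). So the couple remains fresh and \eqref{eq:invariant} holds for $D'$.

Thus after Stage 1 the algorithm keeps switching, and at least halves $|D|$ each time, until $|D| < \delta$. This takes at most $\log_2(4/\delta)$ switches.
\end{proof}

We next check the three conditions. Fix $0 < \alpha < 1$, and call an index \emph{regular} if its value has a density that is at most $1/\alpha$ everywhere and at least $\alpha$ on $(0,5)$. For $0 < t \leq 2n^2$, set
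\[
r := \alpha^2 n / 12, \qquad \eta := n^{-7/4}, \qquad \delta := t / n^2 .
\]

\begin{lemma}\label{lem:prob}
Let the initial signs be fixed and the values independent, with at least $\alpha n$ regular indices of each sign. Then there are pools for which (A)--(C) hold except with probability at most $10/(e^{ct} - 1) + \epsilon_n$, where $c > 0$ and the sequence $\epsilon_n \to 0$ depend only on $\alpha$.
\end{lemma}

\begin{proof}
Put $m := \lfloor \alpha n / 5 \rfloor$ regular indices of each sign in each pool. We may assume that $n$ is large, so that $\alpha m \geq 2r$.

Each of the 50 counts in (A) is a sum of independent indicators and has mean at least $2r$. By Chebyshev's inequality, (A) fails with probability at most $100/r$. Conditioning on $z_k$ and summing over triples shows that (B) fails with probability at most $n^3 (4\eta/\alpha)^2 = 16 \alpha^{-2} n^{-1/2}$.

For (C), fix a pool and an interval $I \subset (0,2]$ of length $h \leq \eta$. Let $U \subset [1,4)$ be the union of the translates $z_j + I$ over the pool's indices $j$ with sign $-1$ and $z_j \in [1,2)$. Under (A) there are at least $r$ translates, and under (B) no point lies in three of them, so $U$ has length at least $rh/2$. The pool's $m$ values with sign $+1$ are independent of $U$, and any one that falls in $U$ yields an inner couple with gap in $I$. Conditioning on $U$ gives
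\begin{equation}\label{eq:miss}
\prob\big(\text{(A), (B), and no inner couple of the pool has gap in } I\big) \leq (1 - \alpha r h / 2)^m \leq e^{-r^2 h} .
\end{equation}
Exchanging the roles of the signs gives the same bound for $-I$.

Define $u_0 := \delta/2$ and $u_{k+1} := u_k + \min\{u_k/3, \eta/2\}$, and consider the intervals $I_k := (u_k, u_{k+1}]$ with $u_{k+1} \leq 2$. Any $x \in [\delta, 2]$ satisfies $u_{k+1} \leq x < u_{k+2}$ for some $k \geq 0$, and then every $g \in I_k$ has
\[
g \leq x < \min\{16 u_k / 9,\; u_k + \eta\} < \min\{2g,\; g + \eta\} .
\]
So (C) holds if every pool has an inner couple with gap in each $I_k$ and each $-I_k$. At most $4/\eta$ of the $I_k$'s have length $\eta/2$. Any other $I_k$ has length $(4/3)^k \delta / 6 \geq (k+1)\delta/18$. Summing \eqref{eq:miss} over five pools and two directions, the probability that (A) and (B) hold but (C) fails is at most
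\[
10 \sum_{k \geq 1} e^{-k r^2 \delta / 18} + \frac{40}{\eta}\, e^{-r^2 \eta / 2} .
\]
The first term equals $10/(e^{ct} - 1)$ with $c = \alpha^4/2592$. The second tends to zero because $r^2 \eta$ is a constant multiple of $n^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E_1, \ldots, E_{2n+1}$ be iid $\mathrm{Exp}(1)$, independent of the initial signs, with sum $S$. The ratios $(E_1 + \cdots + E_k)/S$ for $k = 1, \ldots, 2n$ have the joint distribution of the uniform order statistics \citep[Theorem 6.6]{DasGupta2011}. We may therefore take $\Delta_i = E_{2i}/S$ and run the algorithm on $z_i = E_{2i}$.

Every index is regular with $\alpha = e^{-5}$, and each sign occurs at least $\alpha n$ times with probability tending to one. By \eqref{eq:start}, $\expe[D_0^2] \leq n/2$, so $\prob(|D_0| > r) \to 0$. Lemma~\ref{lem:prob}, applied conditionally on the signs, and Lemma~\ref{lem:det} now give
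\[
\limsup_{n \to \infty} \prob\big(n^2 |D_\infty| \geq t\big) \leq \frac{10}{e^{ct} - 1} .
\]
Finally, \eqref{eq:imbalance} gives $n^4 \imb = (2n/S)\, n^2 |D_\infty|$, and $2n/S \to 1$ in probability.
\end{proof}

If the differences are taken in order of subject label, rather than larger minus smaller, each $E_{2i}$ is multiplied by an independent fair sign. The values are then iid Laplace and $\expe[D_0^2] = n/2$, so the same proof applies with $\alpha = e^{-5}/2$.

Neither lemma requires identically distributed values. This gives the following extension, which is proved in the Supporting Information.

\begin{theorem}\label{thm:general}
Let the covariates be iid with a density that is continuous and positive at some point, and suppose that $\sum_i \Delta_i^2 \to 0$ in probability. Then MG has imbalance $O_p(n^{-4})$. These assumptions hold for normally distributed covariates.
\end{theorem}

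\subsubsection{Degree of Randomness}

KAK20 attribute the randomness of MG to the small number of switches it makes. That count also follows from the two lemmas.

\begin{theorem}\label{thm:switches}
If the covariates are iid $\mathrm{U}(0,1)$, then the number $K$ of switches made by MG is $O_p(\sqrt{n})$.
\end{theorem}

\begin{proof}
Fix $t$ and take $z_i = E_{2i}$ as above. Once $|D| < \delta$, every switch is between two values less than $2\delta$ apart. The number $N$ of values within $2\delta$ of another value has mean at most $4\delta n^2 = 4t$. No sign vector is visited twice, so fewer than $2^N$ switches remain. Thus $K \leq |D_0| + \log_2(4n^2/t) + 2^N$ except with probability at most $10/(e^{ct} - 1) + o(1)$. This bound on $K$ is $O_p(\sqrt{n})$, and $t$ can be taken arbitrarily large.
\end{proof}

Let $P^0_{ab}$ and $P_{ab}$ be the probabilities, given the covariates, that subjects $a$ and $b$ share an arm before and after the greedy run. At most $4K$ subjects change arms, so
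\[
\expe\bigg[ \binom{2n}{2}^{-1} \sum_{a < b} |P_{ab} - P^0_{ab}| \bigg] \leq \expe\big[\min\{1, 4K/n\}\big] \to 0 .
\]
In this pairwise sense, MG started from M is asymptotically as random as M.

\section{Concluding Remarks}\label{sec:conclusion}

The $O_p(n^{-4})$ rate of MG follows from three features of the starting configuration: each cell is well stocked, no three values nearly coincide, and the gaps are dense enough at every scale down to $n^{-2}$. Because these features need only a positive fraction of well-behaved values, the proof covers the normal covariate as well as the uniform one. We made no attempt to optimize the constants.

We have not treated the rerandomization variant of KAK20 or the maximum-eigenvalue measure of randomness that they also discuss. The extension to several covariates would need a further idea, since Stage 1 uses the order of the real line and the matched differences are no longer spacings.

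\appendix

\section*{Supporting Information}

Here we prove Theorem~\ref{thm:general}. Nothing in this section is needed for Theorems~\ref{thm:main} and~\ref{thm:switches}.

\subsection*{The Rate}

Let $f$ and $F$ be the density and distribution function of the covariate. Choose $a < b$ and $\lambda > 0$ with $\lambda \leq f \leq 2\lambda$ on $[a,b]$, and run the algorithm on $z_i = n\Delta_i$.

Condition on the initial signs and on the odd order statistics $X_{(1)}, X_{(3)}, \ldots, X_{(2n-1)}$. Put $J_i := (X_{(2i-1)}, X_{(2i+1)})$, where $X_{(2n+1)} := \infty$, and $\pi_i := \int_{J_i} f$. The joint density of the order statistics is proportional to $\prod_k f(x_k)$ on $\{x_1 < \cdots < x_{2n}\}$. Hence the $X_{(2i)}$'s are conditionally independent, with densities $f/\pi_i$ on $J_i$, and the $z_i$'s are conditionally independent too.

Call $i$ \emph{good} if $J_i \subset [a,b]$ and $10\lambda \leq n\pi_i \leq 20\lambda$. This depends only on the conditioning variables. For good $i$, the interval $J_i$ has length $|J_i| \geq \pi_i/(2\lambda) \geq 5/n$. The conditional density of $z_i$ is
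\[
\frac{f(X_{(2i-1)} + z/n)}{n\pi_i} \in \Big[\frac{1}{20}, \frac{1}{5}\Big] \qquad \text{for } 0 < z < n|J_i|,
\]
and is zero elsewhere. So a good index is regular for every $\alpha \leq 1/20$.

To count the good indices, represent $F(X_{(k)})$ as $(E_1 + \cdots + E_k)/S$, so that $n\pi_i = (n/S)(E_{2i} + E_{2i+1})$ for $i < n$. Fix $F(a) < q_1 < q_2 < F(b)$. By the law of large numbers, $n/S \to 1/2$ in probability, and with probability tending to one $J_i \subset [a,b]$ for all $i \in [q_1 n, q_2 n]$. Thus, with probability tending to one, every $i$ in this range with
\[
25\lambda \leq E_{2i} + E_{2i+1} \leq 35\lambda
\]
is good. The displayed events have a common positive probability and are independent of each other and of the signs. The proportion of each sign in the range tends to $1/2$ in probability. So there is an $\alpha \in (0, 1/20]$ such that, with probability tending to one, at least $\alpha n$ indices of each sign are good.

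On that event Lemma~\ref{lem:prob} applies conditionally, with constants depending only on $\alpha$. Also, \eqref{eq:start} and the assumption $\sum_i \Delta_i^2 \to 0$ give $D_0/n \to 0$ in probability, so $\prob(|D_0| > r) \to 0$. Lemma~\ref{lem:det} yields $|D_\infty| = O_p(n^{-2})$, and therefore $\imb = 2|D_\infty|/n^2 = O_p(n^{-4})$.

\subsection*{Normally Distributed Covariates}

It remains to verify that $\sum_i \Delta_i^2 \to 0$ in probability for standard normal covariates. We show this for the sum of squares of all $2n-1$ spacings.

Let $H(x) := -\log(1 - \Phi(x))$, where $\Phi$ is the standard normal distribution function. The $H(X_i)$'s are iid $\mathrm{Exp}(1)$, so $H(X_{(k+1)}) - H(X_{(k)})$ is exponential with mean $1/(2n-k)$ \citep{Renyi1953}. The expected sum of squares of these transformed spacings is at most $2\sum_{j \geq 1} j^{-2} < 4$.

Fix $L > 0$. The tail bound $1 - \Phi(x) \leq \Phi'(x)/x$ for $x > 0$ gives $H' \geq L$ on $[L, \infty)$. Hence the spacings contained in $[L, \infty)$ have expected sum of squares at most $4/L^2$, and by symmetry so do those contained in $(-\infty, -L]$. With probability tending to one, both $[-L-1, -L]$ and $[L, L+1]$ contain an observation, and then all other spacings lie in $[-L-1, L+1]$. Their sum of squares is at most $2L+2$ times the longest of them, which tends to zero in probability because the density is bounded below on that interval. By Markov's inequality, for every $\varepsilon > 0$,
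\[
\limsup_{n \to \infty} \prob\Big( \sum_i \Delta_i^2 > 2\varepsilon \Big) \leq \frac{8}{\varepsilon L^2} .
\]
Letting $L \to \infty$ completes the proof. \qed

\end{document}
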